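# HOW LOOSE SOFT STRUCTURAL ENTROPY CAN BE, WHAT MAKES IT EXACT, AND WHAT DEPTH COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Differentiable structural-entropy (SE) methods minimize a bilinear plug-in $H_{\rm bil}$ over soft assignments to $K$ modules. Anonymous (2026) showed that its value can lie below that of every partition, and bounded the gap by $\log_2K$ bits assuming a *sandwich conjecture*. We determine the worst-case gap exactly. Over all weighted graphs it is $\frac12$ bit for $K=2$ and $\frac13\log_23\approx0.528$ bits for *every* $K\ge3$. One deterministic pass rounds any soft assignment within this loss. We also settle the conjecture. Its upper half holds in a stronger form: adding $\theta$ times the assignment entropy makes the plug-in exact on all graphs if and only if $\theta\ge\log_2\frac32\approx0.585$, whereas the conjecture concerns $\theta=1$. Its lower half fails on a path with 15 nodes, and the supremum of the violation is $(\log_2e)/e$ bits. For soft trees of depth $L$ the gap is at most $\log_2(2L-1)$ bits at all widths. For the two-level map equation it is at most $1+\frac13\log_23$ bits.

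## 1 INTRODUCTION

Structural entropy (Li and Pan, 2016) scores a partition of a graph by the length of a code for its random walk. To train networks on it, methods such as LSEnet (Sun et al., 2024) and DeSE (Zhang et al., 2025) evaluate the discrete formula on the soft volumes and cuts of a row-stochastic matrix $S$. A low value of this plug-in says something about partitions only if some partition has a nearly equal value.

Anonymous (2026) compared the plug-in $H_{\rm bil}$ with the expected SE under independent rounding, $H_{\rm mul}$, and with a stochastic code length, $H_{\rm code}$. That paper proves that $H_{\rm code}-H_{\rm bil}$ is the assignment entropy, that $H_{\rm mul}$ is an exact relaxation, and that $H_{\rm bil}$ is loose. Its main open problem is Conjecture 1: that $H_{\rm code}\ge H_{\rm mul}\ge H_{\rm bil}$ and that $H_{\rm code}$ is exact. From the conjecture it derives a bound of $\log_2K$ bits on the looseness. Its rounding bound is informative only near hard assignments.

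We make this tightness verdict quantitative and sharp. The contributions are as follows.

1. **The exact looseness** (Theorem 2). The worst-case gap is $\frac12$ bit at $K=2$ and $\frac13\log_23$ bits at all $K\ge3$. Any $S$ can be rounded within this loss in $O(K|E|)$ operations.
2. **The exact entropy charge** (Theorem 3). A fraction $\log_2\frac32$ of the assignment entropy restores exactness, and no smaller fraction does. This proves the first inequality and the exactness claim of the conjecture.
3. **The failure of the second inequality** (Example 1, Theorem 4). The supremum of $H_{\rm bil}-H_{\rm mul}$ is $(\log_2e)/e$ rather than $0$.
4. **Deeper trees and the map equation** (Theorem 5, Proposition 2). Both have looseness bounds independent of the graph and of the number of modules.

**In brief.** Every two-level plug-in value certifies an efficiently computable partition that costs at most $\frac13\log_23$ bits more, and this constant is optimal.

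## 2 PRELIMINARIES

A graph is a nonzero symmetric matrix $A\in\mathbb R_{\ge0}^{N\times N}$ with zero diagonal. It has edge set $E$, degrees $d_i$ and volume $2m=\sum_id_i$. Isolated nodes affect no objective, and we discard them. Put $a_{ij}=A_{ij}/2m$, $\pi_i=d_i/2m$ and $H_1=-\sum_i\pi_i\log_2\pi_i$. Sums over $ij$ run over ordered pairs. A logarithm multiplied by a zero coefficient contributes $0$.

For a row-stochastic $S\in\mathbb R^{N\times K}$ with $K\ge2$, let

$$v_k=\sum_i\pi_iS_{ik},\qquad w_k=\sum_{ij}a_{ij}S_{ik}S_{jk},\qquad H_{\rm bil}(S)=H_1+\sum_kw_k\log_2v_k .$$

If $S$ is the one-hot matrix of $z:[N]\to[K]$, this is the two-level SE $H_2(z)$. Write $H_2^*=\min_zH_2(z)$. A relaxation is *exact* if its minimum over $S$ is $H_2^*$.

With independent labels $Z_i\sim S_i$, and with $\mathcal H$ the Shannon entropy in bits, put

$$H_{\rm mul}(S)=\mathbb E\,H_2(Z),\qquad R(S)=\sum_i\pi_i\mathcal H(S_i),\qquad H_{\rm code}=H_{\rm bil}+R .$$

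The last formula is the bits-back identity of Anonymous (2026, Theorem 2), and it serves here as the definition. Clearly $H_{\rm mul}\ge H_2^*$.

**One column at a time.** For a column $x=S_{\cdot k}$ we drop the index $k$. Let $X_i=\mathbf 1[Z_i=k]$ and

$$V=\sum_i\pi_iX_i,\qquad W=\sum_{ij}a_{ij}X_iX_j,\qquad D=\mathbb E\Big[W\ln\frac Vv\Big].$$

Then $0\le W\le V$ and $\mathbb EV=v$. Since the diagonal is zero, $\mathbb EW=w$. Zero columns contribute nothing and are omitted throughout. It follows that

$$(H_{\rm mul}-H_{\rm bil})\ln2=\sum_kD_k. \tag{1}$$

Let $y_i=\sum_ja_{ij}x_j/\pi_i$ be the average of $x$ over the neighbours of $i$. For fixed $i$, these averages form a probability vector across the columns. For $i\ne j$ we have

$$\mathbb E[X_iX_jV]=x_ix_j\big(v+\pi_i(1-x_i)+\pi_j(1-x_j)\big),\qquad v\ge\pi_i(x_i+y_i). \tag{2}$$

The identity follows from independence, and the inequality from $a_{ij}\le\pi_j$ and $a_{ii}=0$.

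## 3 A FOURTH DEFINITION OF SOFT SE, AND THE INEQUALITY BEHIND IT

**Definition 1 (moment relaxation).** $H_{\rm mom}(S)=H_1+\sum_kw_k\log_2(M_k/w_k)$, *where*

$$M_k=\mathbb E[W_kV_k]=w_kv_k+2\sum_{ij}a_{ij}\pi_iS_{ik}(1-S_{ik})S_{jk}. \tag{3}$$

The closed form follows from (2). Note that $M_k=0$ exactly when $w_k=0$.

**Theorem 1 (lossless rounding).** *$H_{\rm mom}\ge H_{\rm mul}$, and $H_{\rm mom}=H_2$ at hard assignments. From any $S$, a partition $\hat z$ with $H_2(\hat z)\le H_{\rm mom}(S)$ can be computed deterministically with $O(K|E|)$ arithmetic operations and logarithms.*

*Proof.* Jensen's inequality under the probability density $W/w$ gives $\mathbb E[W\log_2V]\le w\log_2(M/w)$. At a hard assignment, $M=wv$.

Both $w_k$ and $M_k$ are expectations under a product law, so they are affine in each row. The function $(w,M)\mapsto w\log_2(M/w)$ is concave. Hence $H_{\rm mom}$ is concave in each row, and replacing a row by the best one-hot row does not increase it. Do this once for each row.

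Maintain $v_k$, $w_k$ and the sum in (3). Changing $S_{ik}$ affects only the terms involving node $i$. The $k$th term of $H_{\rm mom}$ can therefore be evaluated at $S_{ik}=0$ and at $S_{ik}=1$ in time proportional to the number of neighbours of $i$. The best label is the one minimizing the second value minus the first. □

For one column put $r=M/v$ and $J=w\ln(r/w)$. Then

$$(H_{\rm mom}-H_{\rm bil})\ln2=\sum_kJ_k. \tag{4}$$

The central fact is $\mathbb E[WV]\le(\mathbb EV)^2$, that is, $r\le v$. By itself it gives $J\le w\ln(v/w)\le v/e$, and so a gap of at most $(\log_2e)/e$ bits. The exact constant requires a stability version: if $r$ is close to $v$, the column is nearly constant on the edges that carry its volume.

For an ordered edge $f=(i,j)$ let

$$s_f=\tfrac12(x_i+x_j),\qquad g_f=x_ix_j,\qquad h_f=g_f/s_f,$$

with $h_f=0$ if $s_f=0$. Then $0\le h_f\le s_f\le1$, $\sum_fa_fs_f=v$ and $\sum_fa_fg_f=w$.

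**Lemma 1 (moment inequality).** *With $t=w/v$,*

$$\text{(a)}\quad \sum_fa_f(s_f^2-g_f)\le v-r,\qquad\qquad\text{(b)}\quad\sum_fa_fs_f\,|s_f-t|\le3(v-r).$$

*Proof.* (a) By (3),

$$r=w+\sum_i\pi_ib_i,\qquad b_i:=\frac{2\pi_ix_iy_i}{v}(1-x_i)\le\frac{x_i+y_i}2(1-x_i). \tag{5}$$

The inequality uses (2) and $4x_iy_i\le(x_i+y_i)^2$. Since $\sum_i\pi_iy_i=v$ and $\sum_i\pi_ix_iy_i=w$, we obtain

$$v-r\ge\tfrac12\Big(\sum_i\pi_ix_i^2-w\Big)=\tfrac14\sum_{ij}a_{ij}(x_i-x_j)^2=\sum_fa_f(s_f^2-g_f).$$

(b) For $f=(i,j)$ write $X_f=X_iX_j$ and $\bar X_f=(X_i+X_j)/2$. Then $W=\sum_fa_fX_f$ and $V=\sum_fa_f\bar X_f$, so

$$v(v-r)=\sum_{f,f'}a_fa_{f'}\kappa(f,f'),\qquad \kappa(f,f')=s_fs_{f'}-\tfrac12\mathbb E[X_f\bar X_{f'}+X_{f'}\bar X_f].$$

We claim that

$$\kappa(f,f')\ge\tfrac12s_fs_{f'}|h_f-h_{f'}|=\tfrac12|g_fs_{f'}-g_{f'}s_f|. \tag{6}$$

There are three cases.

- If the edges have the same endpoints, then $\kappa=s_f^2-g_f\ge0$ and the right side vanishes.
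- If they are disjoint, then $\kappa=\frac12s_fs_{f'}(2-h_f-h_{f'})$. The claim follows from $h_f,h_{f'}\le1$.
- If they share exactly one endpoint, let $x$ have value $p$ there and values $q,q'$ at the other endpoints. Then
$$4\kappa=(p+q)(p+q')-pq(1+q')-pq'(1+q)=p^2(1-qq')+qq'(1-p)^2 .$$
The right side of (6) equals $p^2|q-q'|/4$, and $1-qq'\ge|q-q'|$ on $[0,1]^2$.

Now $t$ is the mean of $h_f$ under the probability weights $a_fs_f/v$. Thus (6) gives

$$\sum_fa_fs_f|h_f-t|\le\frac1v\sum_{f,f'}a_fa_{f'}s_fs_{f'}|h_f-h_{f'}|\le2(v-r).$$

Part (a) says that $\sum_fa_fs_f|s_f-h_f|\le v-r$. The triangle inequality finishes the proof. □

## 4 TIGHTNESS

### 4.1 THE PLUG-IN IS LOOSE BY AT MOST $\frac13\log_23$ BITS

Let $\gamma_2=\frac12$, and let $\gamma_K=\frac13\log_23$ for $K\ge3$.

**Theorem 2 (exact looseness).** *For every graph and every $S$, the partition $\hat z$ of Theorem 1 satisfies*

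$$\max\{H_2(\hat z),\,H_{\rm mul}(S)\}\le H_{\rm mom}(S)\le H_{\rm bil}(S)+\gamma_K .$$

*Moreover, for every $K\ge2$,*

$$\max_{\text{graphs}}\Big(H_2^*-\min_SH_{\rm bil}(S)\Big)=\gamma_K .$$

The proof uses the tangent lines of $t\ln(1/t)$ and their envelope over a short interval:

$$\ell_\tau(t)=\tau+t\Big(\ln\frac1\tau-1\Big),\qquad\chi(t)=\min_{1/3\le\tau\le2/5}\ell_\tau(t).$$

The slopes in this envelope lie between $\ln\frac52-1>-0.084$ and $\ln3-1<0.099$. Hence $\chi$ is $\frac1{10}$-Lipschitz.

**Lemma 2 (simplex bound).** *Every probability vector $p$ satisfies $\sum_kp_k\chi(p_k)\le\frac13\ln3$.* (Proof: Appendix A.)

*Proof of Theorem 2.* The first inequality is Theorem 1. By (4), the second says that $\sum_kJ_k\le\gamma_K\ln2$. Applying $\ln u\le u-1$ to $u=\tau r/w$ gives, for every $\tau>0$,

$$J\le\tau r+w\Big(\ln\frac1\tau-1\Big)=v\,\ell_\tau(t)-\tau(v-r). \tag{7}$$

This also holds when $w=r=0$. For each edge $f=(i,j)$, the numbers $s_{f,k}=(S_{ik}+S_{jk})/2$ form a probability vector in $k$.

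*Case $K\ge3$.* In each column choose the $\tau$ that attains $\chi(t)$. Using $\tau\ge\frac13$ and $v\ge r$, and then the Lipschitz bound with Lemma 1(b),

$$J\le v\chi(t)-\tfrac13(v-r)\le\sum_fa_fs_f\chi(s_f)+\Big(\tfrac3{10}-\tfrac13\Big)(v-r)\le\sum_fa_fs_f\chi(s_f).$$

Sum over the columns and apply Lemma 2 to each edge. Since $\sum_fa_f=1$, the total is at most $\frac13\ln3$.

*Case $K=2$.* Take $\tau=\frac12$ and put $c=1-\ln2\in(0,\frac12)$. By (7) and Lemma 1(a),

$$J\le\sum_fa_f\Big[\tfrac12s_f-\tfrac12(s_f^2-g_f)-cg_f\Big]\le\sum_fa_f\Big[\tfrac12s_f-cs_f^2\Big].$$

Since $s_{f,1}^2+s_{f,2}^2\ge\frac12$, we get $J_1+J_2\le\frac12-\frac c2=\frac12\ln2$.

*Attainment.* Take a single edge, as in Anonymous (2026, Example 1). Every partition costs 1 bit. If both rows are uniform on the same $n=\min(K,3)$ modules, then $H_{\rm bil}=1-(\log_2n)/n=1-\gamma_K$. □

A large gap requires a few nodes to carry much of the volume.

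**Proposition 1 (degree bound).** *Let $\Pi$ be the sum of the $\min(2K,N)$ largest $\pi_i$. For every $S$,*

$$H_{\rm mom}(S)-H_{\rm bil}(S)\le\Pi\log_2e\le\frac{Kd_{\max}}m\log_2e .$$

*Proof.* We have $J\le r-w$, so (5) gives $\sum_kJ_k\le\sum_i\pi_i\sum_kb_{ik}$. By the inequality in (5), $\sum_kb_{ik}\le1$ for each node. Also $b_{ik}\le2\pi_iS_{ik}/v_k$, so $\sum_{i,k}b_{ik}\le2K$. Under these two constraints the weighted sum is at most $\Pi$. □

Thus the gap vanishes on graph sequences with $Kd_{\max}=o(m)$. This is consistent with the observation of Anonymous (2026) that looseness did not bind on large sparse graphs.

### 4.2 A FRACTION $\log_2\frac32$ OF THE ENTROPY MAKES THE PLUG-IN EXACT

The family $H_{\rm bil}+\theta R$ runs from the plug-in at $\theta=0$ to the code length at $\theta=1$. Put $\theta_*=\log_2\frac32$.

**Theorem 3 (exact entropy charge).** *For every graph and every $S$,*

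$$H_{\rm mul}(S)\le H_{\rm bil}(S)+\theta_*R(S). \tag{8}$$

*For each $K\ge2$, the relaxation $H_{\rm bil}+\theta R$ is exact on all graphs if and only if $\theta\ge\theta_*$. If $\theta>\theta_*$, all its minimizers are hard.*

*Proof.* Fix a column and put $\alpha_i=\pi_i(1-x_i)/v$. Apply Jensen's inequality conditionally on $X_i=X_j=1$, and then use $1+\alpha_i+\alpha_j\le(1+\alpha_i)(1+\alpha_j)$. With (2), this gives

$$D\le\sum_{ij}a_{ij}x_ix_j\ln(1+\alpha_i+\alpha_j)\le\sum_i2\pi_ix_iy_i\ln(1+\alpha_i)\le\sum_i2\pi_ix_iy_i\ln\frac{1+y_i}{x_i+y_i}.$$

Sum over the columns and consider each node separately. By (1), it suffices to show that any two probability vectors $p,q$ satisfy

$$\sum_kp_k\Big[\theta_*\ln\frac1{p_k}-2q_k\ln\frac{1+q_k}{p_k+q_k}\Big]\ge0. \tag{9}$$

On $(0,1]\times[0,1]$ define

$$\varphi(u,y)=\frac{\theta_*}u-\frac{2y}{u+y},\qquad F(x,y)=\int_0^1\varphi\big(x+\sigma(1-x),y\big)\,d\sigma .$$

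Integration shows that the $k$th term of (9) is $c_kF(p_k,q_k)$, where $c_k=p_k(1-p_k)$. Terms with $p_k=0$ vanish. The second derivatives are

$$\varphi_{uu}=\frac{2\theta_*}{u^3}-\frac{4y}{(u+y)^3},\qquad\varphi_{uy}=\frac{2(u-y)}{(u+y)^3},\qquad\varphi_{yy}=\frac{4u}{(u+y)^3}>0 .$$

The Hessian determinant is

$$\frac{4\,[\,2\theta_*(u+y)-u^2\,]}{u^2(u+y)^4},$$

which is positive because $\theta_*>\frac12$ and $u\le1$. So $\varphi$ is convex, and hence so is $F$.

The choice of $\theta_*$ gives $F(\frac12,\frac12)=0$. Both partial derivatives of $F$ are negative at this point. Indeed $\varphi_y<0$ everywhere, and

$$u^2\varphi_u(u,\tfrac12)=-\theta_*+\frac{u^2}{(u+\frac12)^2}\le-\theta_*+\tfrac49<0 .$$

The tangent plane therefore gives constants $\lambda_1,\lambda_2>0$ such that

$$F(x,y)\ge\lambda_1(\tfrac12-x)+\lambda_2(\tfrac12-y).$$

For each $k$ we have $\sum_{l\ne k}c_l\ge\sum_{l\ne k}p_lp_k=c_k$, so $\max_kc_k\le\frac12\sum_kc_k$. Consequently $\sum_kc_k(\frac12-p_k)\ge0$ and $\sum_kc_k(\frac12-q_k)\ge0$. This proves (9), and with it (8).

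By (8), $H_{\rm bil}+\theta R\ge H_2^*+(\theta-\theta_*)R$. Since $R$ vanishes exactly at hard assignments, the relaxation is exact for $\theta\ge\theta_*$ and has only hard minimizers for $\theta>\theta_*$.

For the converse, take the path on three nodes, where $H_1=\frac32$. The only partitions that improve on $H_1$ split off one leaf, so

$$H_2^*=\tfrac32+\tfrac12\log_2\tfrac34=1+\tfrac12\theta_* .$$

Put the leaves in modules 1 and 2, and split the centre equally between them. Then $v_1=v_2=\frac12$, $w_1=w_2=\frac14$ and $R=\frac12$. The relaxed value is $1+\frac12\theta$, which is below $H_2^*$ whenever $\theta<\theta_*$. □

**Corollary 1 (upper half of the sandwich).** *$H_{\rm code}\ge H_{\rm mul}+R\log_2\frac43$. In particular $\min_SH_{\rm code}=H_2^*$, and the minimizers are exactly the optimal partitions.*

### 4.3 THE LOWER HALF OF THE SANDWICH IS FALSE

**Example 1 (a path, $K=2$).** Take the unweighted path $1,\dots,15$, so $2m=28$. Put nodes $1,2$ in module 1 and nodes $3,\dots,14$ in module 2. Split node 15 equally between them.

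After rounding, $28(W_1,V_1)$ is $(2,3)$ or $(2,4)$, and $28(W_2,V_2)$ is $(24,25)$ or $(22,24)$, each with probability $\frac12$. Hence

$$28D_1=\ln\tfrac{48}{49},\qquad 28D_2=12\ln\tfrac{50}{49}+11\ln\tfrac{48}{49}.$$

By (1),

$$H_{\rm mul}-H_{\rm bil}=\tfrac37\log_2\tfrac{2400}{2401}<0 .$$

With weights and more modules, the violation can even exceed $\gamma_K$.

**Theorem 4 (exact violation).** *Over all graphs, all $K$ and all $S$,*

$$\sup\,(H_{\rm bil}-H_{\rm mul})=\frac{\log_2e}e\approx0.531 .$$

*Proof.* Since $0\le W\le V$, we have $W\ln(v/V)\le V\max\{0,\ln(v/V)\}\le v/e$. Thus $-\sum_kD_k\le1/e$.

For the lower bound take $K+1$ disjoint edges. For $k\le K$, the $k$th edge has normalized volume $1/(eK)$ and lies wholly in module $k$. The last edge has volume $1-1/e$, and both of its rows are uniform. Then $v_k=1/K$.

With probability $(1-1/K)^2$, neither endpoint of the last edge joins module $k$, and then $W_k=V_k=1/(eK)$. The complementary event contributes at most $\frac2K\cdot\frac1{eK}+\frac1{K^2}\le\frac2{K^2}$ to $\mathbb EW_k$. Always $V_k/v_k\le K$. Therefore

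$$-\sum_kD_k\ge\frac1e\Big(1-\frac1K\Big)^2-\frac{2\ln K}K\longrightarrow\frac1e .\qquad\square$$

### 4.4 DEPTH COSTS AT MOST A LOGARITHM

Consider levels $0,\dots,L$, with the graph nodes at level $0$ and a single root at level $L$. Let $S_l$ be a row-stochastic matrix from level $l-1$ to level $l$. Put $P_l=S_1\cdots S_l$, with $P_0=I$, and let $v_{l,k}$ and $w_{l,k}$ be the soft volumes and internal weights of $P_l$. Define

$$H^{(L)}_{\rm bil}=\sum_{l=0}^{L-1}\sum_{k,k'}(v_{l,k}-w_{l,k})\,S_{l+1}(k,k')\log_2\frac{v_{l+1,k'}}{v_{l,k}}. \tag{10}$$

For $L=2$ this is $H_{\rm bil}$. For hard factors it is the SE of the encoding tree. Let $H^{(L)}_{\rm mul}$ be the expected SE of the random tree in which every node at every level draws its parent independently from its row.

Sun et al. (2024) and Anonymous (2026, Theorem 5) average the parent volume inside the logarithm. By concavity, doing so at any level can only increase (10). The next theorem therefore covers those versions too, as does Theorem 2 when $L=2$.

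**Theorem 5 (multi-level looseness).** *For every graph, all widths and all factors,*

$$H^{(L)}_{\rm mul}\le H^{(L)}_{\rm bil}+\log_2(2L-1).$$

*In particular, some hard tree within the same depth and widths costs at most the right side.*

In a soft tree, the two ends of an edge can meet, separate and meet again. Volumes may decrease along the way, so individual terms of (10) can be negative. The following lemma shows that the total expected cost after the first meeting is nevertheless nonnegative.

**Lemma 3 (no gain from separating).** *For $l_0\le l\le L$, let $x_l,v_l$ be probability vectors with $x_{l+1}=x_lS_{l+1}$, $v_{l+1}=v_lS_{l+1}$ and $\operatorname{supp}x_l\subseteq\operatorname{supp}v_l$. If $x_{l_0}$ and $x_L$ are point masses, then*

$$\sum_{l=l_0}^{L-1}\sum_{k,k'}x_{l,k}(1-x_{l,k})\,S_{l+1}(k,k')\ln\frac{v_{l+1,k'}}{v_{l,k}}\ge0 .$$

(Proof: Appendix A.)

*Proof of Theorem 5.* Draw $(\xi_0,\eta_0)$ with probabilities $a_{ij}$. Continue $\xi$ and $\eta$ as independent Markov chains with transition matrices $S_l$. Let $T$ be the first level at which they agree, so $1\le T\le L$. Write $v(\cdot)$ for soft volume. Then (10) reads

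$$H^{(L)}_{\rm bil}=\mathbb E\sum_{l<L}\mathbf 1[\xi_l\ne\eta_l]\log_2\frac{v(\xi_{l+1})}{v(\xi_l)} .$$

The terms with $l<T$ telescope. Given $T$ and $\xi_T$, the chains continue independently from the same point. By Lemma 3, the remaining terms have nonnegative total expectation. Hence

$$H^{(L)}_{\rm bil}\ge\mathbb E\log_2\frac{v(\xi_T)}{\pi_{\xi_0}}, \tag{11}$$

with equality for hard factors.

Now draw the random tree, independently of the edge, and write $V(\cdot)$ for its volumes. Distinct nodes choose their parents independently. So the ancestor paths of the two endpoints, up to their meeting, have the law of $(\xi,\eta)$ stopped at $T$. Apply (11) to the soft factors, and its equality case to each realized tree:

$$H^{(L)}_{\rm mul}-H^{(L)}_{\rm bil}\le\mathbb E\log_2\frac{V(\xi_T)}{v(\xi_T)}\le\log_2\mathbb E\frac{V(\xi_T)}{v(\xi_T)}. \tag{12}$$

For a path $\zeta=(\zeta_0,\dots,\zeta_l)$, let $U(\zeta)$ be the probability that a fresh chain started from $\pi$ hits $\zeta$ at some level at most $l$. Condition on the two stopped ancestor paths. A leaf descends from $\xi_T$ exactly when its ancestor path hits one of them, and until then it moves as a fresh chain. The conditional mean of $V(\xi_T)$ is thus at most $U(\xi_{0:T})+U(\eta_{0:T})$.

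This bound depends only on the stopped paths, so we may evaluate it on the independent chains. At the root, $V/v=1$. By symmetry and $\mathbf 1[T=l]\le\mathbf 1[\xi_l=\eta_l]$,

$$\mathbb E\frac{V(\xi_T)}{v(\xi_T)}\le1+2\sum_{l=1}^{L-1}\ \sum_{k:\,v_{l,k}>0}\ \sum_{ij}a_{ij}P_l(j,k)\,\frac{\mathbb E\big[\mathbf 1[\xi_l=k]\,U(\xi_{0:l})\,\big|\,\xi_0=i\big]}{v_{l,k}} .$$

Given a single ancestor path in the random tree, the mean volume of its last node is exactly $U$ of that path. So the numerator equals $\mathbb E[\mathbf 1[i\text{ descends from }k]\,V(k)]$, which is at most $\mathbb EV(k)=v_{l,k}$. Each level therefore contributes at most $1$ to the sum over $l$. The expectation is at most $2L-1$, and (12) finishes the proof. □

### 4.5 BEYOND STRUCTURAL ENTROPY

Put $q_k=v_k-w_k$ and $q=\sum_kq_k$. The plug-in of the two-level map equation (Rosvall and Bergstrom, 2008; Blöcker et al., 2024) is

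$$\mathcal L_{\rm bil}=H_1+q\log_2q-2\sum_kq_k\log_2q_k+\sum_k(q_k+v_k)\log_2(q_k+v_k).$$

Let $\mathcal L_{\rm mul}$ be the expected hard value under independent rounding. Anonymous (2026, Proposition 1(c)) identifies $\mathcal L_{\rm bil}+R$ as a stochastic code length.

**Proposition 2 (map equation).** *For every graph and every $S$,*

$$\mathcal L_{\rm mul}\le\mathcal L_{\rm bil}+\min\{R,\ 1+\gamma_K\}.$$

*Hence $\mathcal L_{\rm bil}+R$ has the same minimum as the discrete map equation, and $\mathcal L_{\rm bil}$ is loose by at most $1+\gamma_K$ bits.*

*Proof.* For $Y\ge0$ let $\operatorname{Ent}Y=\mathbb E[Y\ln Y]-\mathbb EY\ln\mathbb EY$. This functional is positively homogeneous, and it is subadditive by the log-sum inequality. With $Q_k=V_k-W_k$ and $Q=\sum_kQ_k$,

$$\Delta:=(\mathcal L_{\rm mul}-\mathcal L_{\rm bil})\ln2=\operatorname{Ent}Q-2\sum_k\operatorname{Ent}Q_k+\sum_k\operatorname{Ent}(Q_k+V_k).$$

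Subadditivity gives $\Delta\le\sum_k\operatorname{Ent}V_k\le\sum_{i,k}\pi_i\operatorname{Ent}\mathbf 1[Z_i=k]=R\ln2$.

Writing $Q_k+V_k=2Q_k+W_k$ gives instead $\Delta\le\operatorname{Ent}Q+\sum_k\operatorname{Ent}W_k$. Since $Q\le1$, we have $\operatorname{Ent}Q\le-q\ln q$. From $W_k\le V_k$ and the log-sum inequality,

$$\sum_k\operatorname{Ent}W_k\le\sum_kD_k+\sum_kw_k\ln\frac{v_k}{w_k}\le\sum_kD_k-(1-q)\ln(1-q).$$

The binary entropy of $q$ is at most $\ln2$ nats, and $\sum_kD_k\le\gamma_K\ln2$ by Theorem 2. □

## 5 RELATED WORK

Soft SE: the closest work is Anonymous (2026). The three relaxations, the bits-back identities, the uniform floor and the sandwich conjecture are taken from that paper. Its floor supplies the extremal instance in Theorem 2; the matching upper bound is the new part. Its Proposition 2, like the $O(\epsilon)$ bound of Sun et al. (2024), controls the error near hard assignments. Theorem 2 holds at every assignment.

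Rounding: the row-by-row procedure is the method of pessimistic estimators (Raghavan, 1988). Karalias and Loukas (2020) use conditional expectations in neural optimization, and Wang et al. (2022) round entry-wise concave relaxations. Anonymous (2026, Proposition 1(a)) states the row-concave form for partitions. Theorem 1 applies this known principle to $H_{\rm mom}$.

Other objectives: Ghriss and Monteleoni (2025) bound the expected ratio cut under independent assignments, separating the endpoints of an edge from the rest of the cluster as we do in (2). Dufour et al. (2026) prove an $O(1/N)$ rounding gap at local minima of a semi-relaxed Gromov–Wasserstein block-model objective. Proposition 1 is a bound of a similar kind for SE.

## 6 LIMITATIONS

(1) The constants in Theorems 2–4 are optimal. We do not claim this for Theorem 5 or for the propositions.

(2) The two-level constant does not extend to deeper trees. On a single edge, the uniform floor at widths $(16,4)$ gives a gap of $0.625$ bits (Anonymous, 2026, Corollary 3). Whether the gap is bounded independently of depth remains open.

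(3) The graphs are undirected and have no self-loops.

(4) The results compare objective values. They do not show that gradient descent finds a good $S$, or that low SE agrees with class labels. No experiments were run.

## REFERENCES

Anonymous. What soft clustering objectives compute, when they are tight, and what softness buys: the case of soft structural entropy. Under review at ICLR 2027, 2026.

C. Blöcker, C. Tan, and I. Scholtes. The map equation goes neural: Mapping network flows with graph neural networks. In *NeurIPS*, 2024.

C. Dufour, U. Naepels, and L. V. Santoro. Network learning with semi-relaxed Gromov-Wasserstein. arXiv:2606.02223, 2026.

A. Ghriss and C. Monteleoni. Deep clustering via probabilistic ratio-cut optimization. arXiv:2502.03405, 2025.

N. Karalias and A. Loukas. Erdős goes neural: an unsupervised learning framework for combinatorial optimization on graphs. In *NeurIPS*, 2020.

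A. Li and Y. Pan. Structural information and dynamical complexity of networks. *IEEE Transactions on Information Theory*, 62(6):3290–3339, 2016.

P. Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2):130–143, 1988.

M. Rosvall and C. T. Bergstrom. Maps of random walks on complex networks reveal community structure. *PNAS*, 105(4):1118–1123, 2008.

L. Sun, Z. Huang, H. Peng, Y. Wang, C. Liu, and P. S. Yu. LSEnet: Lorentz structural entropy neural network for deep graph clustering. In *ICML*, 2024. arXiv:2405.11801.

H. Wang, N. Wu, H. Yang, C. Hao, and P. Li. Unsupervised learning for combinatorial optimization with principled objective relaxation. In *NeurIPS*, 2022.

J. Zhang, H. Peng, L. Sun, G. Wu, C. Liu, and Z. Yu. Unsupervised graph clustering with deep structural entropy. In *KDD*, 2025. arXiv:2505.14040.

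## A PROOFS DEFERRED FROM SECTION 4

*Proof of Lemma 2.* Let $\beta=\ln3-1\in(0,0.1)$, so that $\ell_{1/3}(p)=\frac13\ln3+\beta(p-\frac13)$.

Suppose first that some entry exceeds $\frac23$. At that entry, $\chi\le\ell_{2/5}(\frac23)<0.35<\frac13\ln3$. All other entries are below $\frac13$, and there $\chi\le\ell_{1/3}\le\frac13\ln3$. The lemma follows in this case.

Now assume that all entries are at most $\frac23$. With $B=\ell_{1/3}-\chi\ge0$, we must show

$$\beta\sum_kp_k(p_k-\tfrac13)\le\sum_kp_kB(p_k). \tag{13}$$

Call an entry *large* if it exceeds $\frac13$, and *small* otherwise. There are $n\le2$ large entries. Put $u_k=(p_k-\frac13)_+$ and $u=\sum_ku_k$.

*The left side.* Let $Y$ be $3-n$ minus a sum of independent Bernoulli$(3p_k)$ variables, one for each small entry. Then $Y$ is integer-valued with mean $3u$. Since $Y^2\ge Y$,

$$9\sum_{k\text{ small}}p_k(\tfrac13-p_k)=\operatorname{Var}Y\ge3u-9u^2 .$$

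The large entries satisfy $\sum_{k\text{ large}}p_k(p_k-\frac13)=\frac u3+\sum_ku_k^2$. Using $n\le2$, we obtain

$$\sum_kp_k(p_k-\tfrac13)\le u^2+\sum_ku_k^2\le3\sum_ku_k^2 .$$

So the left side of (13) is at most $0.3\sum_ku_k^2$.

*The right side.* It remains to check that $pB(p)\ge0.3(p-\frac13)^2$ for $p\in[\frac13,\frac23]$.

If $p\le\frac25$, then $\chi(p)\le\ell_p(p)=p\ln(1/p)$. The function $t\ln(1/t)$ has tangent $\ell_{1/3}$ at $\frac13$, and its second derivative is at most $-1/p$ on $[\frac13,p]$. Hence $pB(p)\ge\frac12(p-\frac13)^2$.

If $p\ge\frac25$, then

$$B(p)\ge\ell_{1/3}(p)-\ell_{2/5}(p)=p\ln\tfrac65-\tfrac1{15}\ge0.18\,p-\tfrac1{15}.$$

Therefore

$$pB(p)-0.3(p-\tfrac13)^2\ge-\tfrac3{25}p^2+\tfrac2{15}p-\tfrac1{30}.$$

This concave quadratic equals $\frac1{1250}$ at $p=\frac25$ and $\frac1{450}$ at $p=\frac23$, so it is positive between them. □

*Proof of Lemma 3.* Consider one step, with matrix $S$, vectors $x,v$, and $x'=xS$, $v'=vS$. Put $y_k=x_k(1-x_k)$ and $y'=yS$. The log-sum inequality gives $\sum y'_{k'}\ln(y'_{k'}/v'_{k'})\le\sum y_k\ln(y_k/v_k)$. So the contribution of this step is

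$$\sum_{k'}y'_{k'}\ln v'_{k'}-\sum_ky_k\ln v_k\ \ge\ \sum_{k'}y'_{k'}\ln y'_{k'}-\sum_ky_k\ln y_k=\int_0^1\Gamma(\lambda)\frac{d\lambda}\lambda,$$

where

$$\Gamma(\lambda)=\sum_{k'}(y'_{k'}-\lambda)_+-\sum_k(y_k-\lambda)_+ .$$

The integral formula follows from $\int_0^1\min(u,\lambda)\,d\lambda/\lambda=u-u\ln u$ for $u\in[0,1]$, together with $\sum y'_{k'}=\sum y_k$. It suffices to show that, for each fixed $\lambda$, the sum of $\Gamma(\lambda)$ over all steps is nonnegative.

For $\lambda\ge\frac14$, every $\Gamma(\lambda)$ is nonnegative because $y_k\le\frac14$. Otherwise write $\lambda=\mu(1-\mu)$ with $0<\mu<\frac12$, and define

$$\Phi(x)=\min\Big\{\sum_k(x_k-\mu)_+,\ 1-2\mu\Big\}.$$

We claim that

$$\Gamma(\lambda)\ge(1-\mu)\big(\Phi(x')-\Phi(x)\big). \tag{14}$$

Suppose that $\max_kx_k\ge1-\mu$. Then every $y_k$ is at most $\lambda$, so $\Gamma(\lambda)\ge0$. Also $\Phi(x)=1-2\mu\ge\Phi(x')$, and (14) holds.

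Suppose instead that $\max_kx_k<1-\mu$. Put

$$I=\{k:x_k>\mu\}=\{k:y_k>\lambda\},\qquad I'=\{k':x'_{k'}>\mu\}.$$

Whether $I$ has zero, one or several elements, $\sum_{k\in I}(x_k-\mu)\le1-2\mu$. This sum therefore equals $\Phi(x)$.

Let $\delta_k=\sum_{k'\in I'}S(k,k')-\mathbf 1[k\in I]$. On $I$ we have $\delta_k\le0$ and $y_k\le(1-\mu)x_k$. Off $I$, both inequalities reverse. Hence

$$\begin{aligned}\Gamma(\lambda)&\ge\sum_ky_k\delta_k-\lambda(|I'|-|I|)\\&\ge(1-\mu)\Big[\sum_kx_k\delta_k-\mu(|I'|-|I|)\Big]\\&=(1-\mu)\Big[\sum_{k'}(x'_{k'}-\mu)_+-\Phi(x)\Big],\end{aligned}$$

which implies (14).

Finally, sum (14) over the steps. The right side telescopes to $0$, because $\Phi=1-2\mu$ at both point masses. □
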